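# Sharp Memory Capacity of Deep 0-1 Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unregularized 0-1 neural network trained to global optimality gives every patient in the sample the treatment with the best estimated outcome whenever its architecture permits. We determine when this happens, to first order as $L\to\infty$, for networks with $L$ hidden layers of $K$ threshold units and no skip connections. Fix the number $T$ of treatments, and suppose that $K$ hyperplanes can tell the $n$ patients apart. Then, at every width, all assignments are realizable if $n\log_2T\le(1-o(1))LK^2\log_2(LK)$. If $K\to\infty$ and the covariate dimension is $o(LK)$, almost no assignment is realizable beyond $1+o(1)$ times this threshold. We deduce the leading term of the VC dimension for input dimensions between $2$ and $K$. We also show that width exactly $d$ suffices for every Boolean function of $d$ bits, with optimal depth $(1+o(1))2^d/d^3$.

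## 1 Introduction

Patil, Hoppe and Mintz [1] learn treatment policies with prescriptive neural networks (PNNs). These are networks of threshold units whose weights are found by mixed-integer programming (MIP). Their statistical analysis fixes the architecture and lets the sample grow. Their motivation, however, is limited data, where one must know how large the sample is relative to the architecture. An exact solver makes this question pressing, since it will fit the noise in the estimated outcomes whenever it can.

For a single threshold unit, Cover [2] found a sharp transition at two binary labels per weight. For deep layered networks, the results known to us leave constant or logarithmic gaps and exclude very narrow layers. We prove a sharp transition for the architecture of [1] at large depth.

### 1.1 Problem Description

A PNN receives covariates $X_1,\dots,X_n\in\mathbb R^d$ and estimated outcomes $\hat\psi_{it}$ for $T$ treatments. Without regularization, it maximizes $\frac1n\sum_i\hat\psi_{i,f(X_i)}$ over the assignments $f$ that the architecture can realize. If every assignment is realizable, the optimal value is $\frac1n\sum_i\max_t\hat\psi_{it}$, whether or not the estimates contain any signal. We ask for the sample size at which this stops being true.

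### 1.2 Contributions

All logarithms are binary unless indicated. With $L$ hidden layers of width $K$, the critical number of bits is
$$B=LK^2\log(LK).$$
To first order, this is the number of weights times the logarithm of the number of units. Theorem 1 shows that, for large $L$, it is attained on **every** sample that the first layer can separate and at **every** width. A classical counting argument gives the matching upper bound when $K$ is large and $d=o(LK)$.

The difficulty is that a layer must both store information and pass its input forward. Reserving a fixed fraction of the units for transmission loses the leading constant. At the smallest possible width, $K=\log n$, there is no spare unit at all. We give two constructions, one for wide and one for narrow networks, in which almost every unit does both jobs.

These are existence results for large depth. They do not cover the one to three hidden layers used in the experiments of [1].

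## 2 Literature Review

The first related stream concerns memorization. Baum [3] treated one hidden layer and raised the multilayer question. Vershynin [4] showed that threshold networks without severe bottlenecks memorize as many well-separated points as they have weights, up to logarithmic factors. Rajput et al. [5] improved the dependence on the separation. For $W$ weights and $U$ units, counting gives the upper bound $O(W\log U)$ [6, 7], and Maass [8] attained this order on specially chosen inputs. Baldi and Vershynin [9] found the logarithm of the number of computable Boolean functions up to a constant factor, under a lower bound on the widths.

The second stream concerns circuit synthesis and contains the closest earlier result. Building on Nechiporuk [10], Lupanov [11] proved that the hardest Boolean functions of $d$ bits need asymptotically $2\sqrt{2^d/d}$ threshold gates. This also amounts to $\log U$ bits per weight. His circuits may connect any two gates, and his domain is the full cube. Our wide construction builds on an idea from this line of work, also used in [8]: a block of a table is encoded by the identity of the unit that responds to it.

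The third stream concerns depth and width. Khalife, Cheng and Basu [12] show that two hidden threshold layers of unrestricted width represent every polyhedral piecewise constant function. Kong et al. [13] establish limitations of plain deep Heaviside networks and overcome them with skip connections or linear units. Moving one vertex of the cube at a time, our simplest operation, is familiar from narrow belief networks [14, 15].

We also borrow several tools. These are retrieval by random linear equations [16], deferral of overloaded buckets [17], isolation by random affine subspaces [18], and the collision argument behind the leftover hash lemma [19]. We use Zuev's theorem [20] that there are $2^{(1-o(1))m^2}$ threshold functions on $\{0,1\}^m$, together with the classical upper bound $2^{m^2}$ for $m\ge2$.

## 3 Memory Capacity of 0-1 Networks

A *unit* computes $x\mapsto\mathbf 1[a^\top x+b\ge0]$. A network has a first hidden layer $\mathbb R^d\to\{0,1\}^K$, then $L-1$ layers $\{0,1\}^K\to\{0,1\}^K$, and finally $T$ output units. Each unit sees only the preceding layer. The network *realizes* an assignment $f$ if, at each sample point $x$, output $f(x)$ fires and no other output does. We identify the treatments with $\mathbb Z_T$.

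Weights are real. On a finite sample, after shifting the biases slightly and rescaling, any such network is feasible in the MIP of [1] for a sufficiently small numerical tolerance.

**Assumption 1.** Some $K$ units give distinct codes in $\{0,1\}^K$ to the $n$ sample points.

The assumption holds for distinct binary covariates when $d\le K$. For independent standard Gaussian covariates with $\min(d,K)\ge3\log n$, coordinate signs satisfy it with probability at least $1-1/n$. For unit vectors at pairwise distance at least $\rho$, random hyperplanes show that $K\ge(2\pi/\rho)\ln n$ suffices. Some assumption is needed, because a policy can change at most $K$ times along a line.

**Theorem 1.** *For every $T\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $d,K\ge1$, all $L\ge C$, and every set of $n$ points in $\mathbb R^d$.*

*(a) If Assumption 1 holds and $n\log T\le(1-\varepsilon)B$, every assignment is realizable.*

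*(b) If $K\ge C$, $d\le LK/C$ and $n\log T\ge(1+\varepsilon)B$, at most a fraction $T^{-\varepsilon n/3}$ of the assignments are realizable.*

After the first layer, the sample is a set $S\subseteq\{0,1\}^K$ with labels $f:S\to\mathbb Z_T$. A sequence of layers of width $K$ *sorts* $f$ if two points of $S$ end in the same state exactly when they have the same label. Sorting suffices, because the indicator of a single state is a unit. We treat wide and narrow networks separately. Full proofs are in Appendix A.

### 3.1 Wide Networks

We first show that one weight can hold one word of a table. Write $[k]=\{1,\dots,k\}$.

**Proposition 2.** *Fix $T\ge2$, $\alpha\ge1$ and $\eta\in(0,1/10)$, and let $K$ be sufficiently large. Let $H\le K^\alpha$ and $s$ be positive integers with $T^s\le(HK)^{1-2\eta}$. There are $k\le K$ and $J\le HK$ with $kJ\ge(1-4\eta)HK^2$ such that every table*
$$A:\{0,1\}\times[k]\times[J]\to\mathbb Z_T^s$$
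*can be evaluated at a binary-coded index by $2H+O(1)$ layers of width $K$, while up to $\sqrt K$ further bits are carried along.*

The proof splits the queries into two phases. Each layer supplies stored data to one phase and an address to the other, so no layer is spent on addressing alone. Hashing then passes from tables to arbitrary samples.

**Proposition 3.** *Fix $T\ge2$, $\alpha\ge1$ and $\varepsilon\in(0,1)$. If $L$ is sufficiently large, $L\le K^\alpha$ and $|S|\log T\le(1-\varepsilon)B$, every $f:S\to\mathbb Z_T$ is sorted by $L-1$ layers.*

### 3.2 Narrow Networks

In a narrow network the index of a table may occupy the whole width. We therefore use the full supply of threshold functions as a codebook. The next result shows that almost all the information in any large family of Boolean functions can be put to use.

Let $\mathcal F$ be a family of functions $\{0,1\}^p\to\{0,1\}$. For $q\in[Q]$ and $z\in[Z]$, draw independently:

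- a uniform shift $R_{qz}\in\{0,1\}^p$;
- a uniform coefficient $\sigma_{qz}\in\mathbb Z_T$;
- the solution set $V_{qz}\subseteq\{0,1\}^p$ of $t$ uniform affine equations over $\mathbb F_2$, where $t$ is uniform in $[p+1]$.

Also draw a uniform table $r:[Z]\times\{0,1\}^p\to\mathbb Z_T$. For $F_1,\dots,F_Q\in\mathcal F$, set
$$g(z,w)=r(z,w)+\sum_{q=1}^Q\sigma_{qz}\,\mathbf 1[w\in V_{qz}]\,F_q(w\oplus R_{qz})\pmod T.\tag{1}$$

**Proposition 4.** *Let $\eta\in(0,1)$ and $\gamma=2^{-p}/(8(p+1))$. Fix labels on a set $P\subseteq[Z]\times\{0,1\}^p$ of at most $\nu$ points. The probability that no choice of $F_1,\dots,F_Q$ makes $g$ agree with these labels is at most*
$$2^Q|\mathcal F|^{-(1-\eta)Q}T^{\nu}+\big(1+Te^{-\gamma\eta Q}\big)^{\nu}-1.\tag{2}$$

To evaluate (1), we divide the sample into many batches. A unit evaluates a stored function for one batch and copies its coordinate for all the others. The shifts and subspaces are shared between batches, which makes their cost negligible.

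**Proposition 5.** *For every $T\ge2$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. If $n=|S|$ is sufficiently large and $K\le n^\delta$, every $f:S\to\mathbb Z_T$ is sorted by at most*
$$(1+\varepsilon)\frac{n\log T}{K^2\log n}$$
*layers.*

## 4 Consequences for Prescription and Prediction

In this section $T=2$. Let $\Phi=\sum_{i=0}^d\binom Ki$, the largest number of cells cut out by $K$ hyperplanes in $\mathbb R^d$.

**Corollary 6.** *As $K,L\to\infty$ at arbitrary relative rates, uniformly over $2\le d\le K$, the VC dimension of the architecture is*
$$v=(1+o(1))\min\{\Phi,\ LK^2\log(LK)\}.$$

With bounded outcomes and known propensities bounded away from zero and one, the minimax regret relative to a class of VC dimension $v$ has order $\sqrt{v/n}$ once $n$ exceeds a constant multiple of $v$. Exact maximization of the inverse propensity weighted objective attains this order [21]. Corollary 6 therefore gives the minimax regret rate of these PNNs.

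**Corollary 7.** *Let $d\to\infty$, with $K\ge d$ and $K^2d=o(2^d)$. The least depth at which width $K$ computes every Boolean function of $d$ bits is*
$$(1+o(1))\frac{2^d}{K^2(d-\log K)},$$
*and almost all functions need this depth to first order. At $K=d$ it is $(1+o(1))2^d/d^3$. If $K<d$ and $d\ge12$, no depth suffices for all functions.*

## 5 Managerial Implications

These implications concern deep networks in the regimes stated above.

1. **Below the threshold, the training objective is no evidence of personalization.** Under Theorem 1(a), the optimum is the same however the estimated outcomes are permuted among the patients.

2. **Narrow layers do not prevent memorization.** As long as the first layer can distinguish the patients, each weight stores about $\log(LK)$ bits.

3. **Depth adds capacity until the first layer is exhausted.** The VC dimension grows as $LK^2\log(LK)$ until it reaches the number of cells that the first layer can form.

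## 6 Conclusions

For large depth, we have found the leading term of the memory capacity of equal-width 0-1 networks on every separated sample. The constant $C$ in Theorem 1 is large and has not been optimized, and the narrow construction does not give an efficient training algorithm. We do not determine the leading constant at a fixed small depth.

## Appendix A Proofs

### A.1 Proof of Proposition 2

Put $\lambda=\log K$. Constants may depend on $T,\alpha,\eta$. Call a map *cheap* if $O(1)$ layers of $K^{o(1)}$ units compute it. Iterated integer addition and comparison have threshold circuits of constant depth and polynomial size [22], and copying makes a circuit layered. Hence adding $K^{o(1)}$ residues modulo a fixed $M\le K^{O(1)}$ is cheap: add them, compare with the multiples of $M$, and subtract. We use three further facts.

*Unary codes.* Every real function of an integer $a\in\{0,\dots,M\}$ is affine in its unary code $(\mathbf 1[a\ge v])_{v\in[M]}$. If $a$ is affine in one layer, then $M$ units of the next layer give its unary code.

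*Hashing.* On $O(\lambda)$ bits, take a multilinear polynomial of degree $D=\lceil2\log\lambda\rceil$ with uniform coefficients in $\mathbb Z_M$. It has $K^{o(1)}$ monomials, so it is cheap. Its values at any $2^D$ distinct points are independent and uniform. Indeed, repeatedly keeping the smaller side of a nontrivial coordinate split isolates one point by a conjunction of at most $D$ literals. Removing that point and repeating gives a triangular system with unit diagonal, so the evaluation map is onto. Below, a *random hash* is a tuple of independent such polynomials.

*Tails.* If $X$ is a sum of $h$-wise independent indicators with mean at most $\mu$, Markov's inequality for $X(X-1)\cdots(X-h+1)$ gives
$$\Pr(X\ge t)\le\Big(\frac{\mu}{t-h}\Big)^h\qquad(t>h).\tag{3}$$

**Layout.** Set
$$G=\lfloor K^{1-\eta}\rfloor,\qquad k=G\lfloor(1-\eta)K/G\rfloor,\qquad J=\lfloor(1-\eta)Hk\rfloor.$$
Then $kJ\ge(1-4\eta)HK^2$ for large $K$. For a query $(\varphi,i,j)$, every layer carries $\varphi$ and the binary digits of $\varphi i$, $(1-\varphi)i$ and $j$.

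Each of the layers $0,\dots,2H$ has $k$ *main* units. Layer $\ell$ is *reading* for the query if $\ell\ge1$ and $\ell\equiv\varphi\pmod2$, and *addressing* otherwise. We want main unit $v$ to output $\mathbf 1[i\ge v]$ in an addressing layer and $\mathbf 1[j\ge\theta_{\ell v}(i)]$ in a reading layer. Here $\theta_{\ell v}:[k]\to[J+1]$ is arbitrary.

Layer $0$ is immediate. For $\ell\ge1$, let $y_1,\dots,y_k$ be the preceding main outputs. Put $\theta_{\ell v}(0)=0$ and $\chi=\mathbf 1[\ell\not\equiv\varphi]$, and use the preactivation
$$M\chi\big(i-v+\tfrac12\big)+j-\sum_{u=1}^k\big(\theta_{\ell v}(u)-\theta_{\ell v}(u-1)\big)y_u.$$
This is affine in the preceding layer, because $\chi$ and $\chi i$ are. If $\chi=1$, the first term dominates for large $M$. If $\chi=0$, the preceding layer was addressing and the sum equals $\theta_{\ell v}(i)$. Both behaviors are thus obtained.

**Encoding.** Divide the main units of each layer $1,\dots,2H$ into $G$ consecutive groups of equal size. For each parity of $\ell$, color the $HG$ groups as evenly as possible by the elements of $\mathbb Z_T^s$. Since $HG/T^s\ge K^\eta/2$, each color has $(1-o(1))Hk/T^s$ units in the reading layers of either phase.

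Fix $(\varphi,i)$. Let $A'_0$ be the sum of the colors of the units that fire in the addressing layers among $1,\dots,2H$. It does not depend on $j$. For $j\in[J]$, put
$$A'_j=A(\varphi,i,j)+\zeta(j),\qquad\Delta_j=A'_j-A'_{j-1},$$
where $\zeta$ is a random hash into $\mathbb Z_T^s$.

The $\Delta_j$ are uniform and $h$-wise independent for $h=\lfloor\lambda^2/2\rfloor$. A given color occurs at most $(1-\eta)Hk/T^s$ times in expectation. By (3), it exceeds its supply of units with probability at most $(1-\eta/2)^h$. A union bound over the $K^{O(1)}$ choices of $\varphi$, $i$ and color gives a $\zeta$ for which this never happens.

Assign to each $j$ its own reading unit of color $\Delta_j$, and give that unit the threshold $\theta(i)=j$. Give unused units the threshold $J+1$. On query $(\varphi,i,j)$, the colors of all firing units then sum to
$$A'_0+\Delta_1+\dots+\Delta_j=A'_j.$$

**Decoding.** For each $i$, rearrange the thresholds within each group in nondecreasing order. The outputs of every group now form a unary code, in both kinds of layer. Each coordinate of the group's total color, reduced modulo $T$, is therefore affine in those outputs.

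We maintain the invariant that each coordinate of the total color from layers $1,\dots,\ell-1$, reduced modulo $T$, is affine in layer $\ell$. Adding the $G$ contributions of layer $\ell$ gives an integer below $T(G+1)$. Writing its unary code in layer $\ell+1$ preserves the invariant.

This takes $sT(G+1)=o(K)$ units per layer, which fit with the carried bits into the remaining $K-k$ units. Finally, $O(1)$ layers extract $A'_j$ and subtract $\zeta(j)$. ∎

### A.2 Proof of Proposition 3

Let $n=|S|\ge2$. Note that $K$ is large and $n\le K^{\alpha+3}$. Choose $\eta$ small relative to $\varepsilon$.

**Short keys.** View $S$ in $\{-1,1\}^K$. A random central hyperplane separates any two of its points with probability at least $2/(\pi\sqrt K)$. Hence some $\lceil\pi\sqrt K\ln n\rceil$ hyperplanes separate all pairs. By another union bound, some $\lceil2\log n\rceil$ parities of their outputs also separate all pairs. Unary codes compute these parities with $O(\sqrt K\lambda^2)\le K$ units. After three layers, the points have distinct keys of $O(\lambda)$ bits.

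**One stage.** Given $1\le H\le L$, let $s=\lfloor(1-2\eta)\log_T(HK)\rfloor=\Theta(\lambda)$ and take $k,J$ from Proposition 2. Suppose that the number of unresolved points is at most
$$(1-2\eta)\,s\cdot2kJ.\tag{4}$$
Independent random hashes give each point $x$ a bucket $(\varphi,i,j)$ and a vector $a(x)\in\mathbb Z_T^{s-1}$.

For each bucket, consider the equations $\langle a(x),y\rangle=f(x)$ over its unresolved points. Store one flag saying whether they have a solution, and store a solution $y$ if they do. An unresolved point looks up its bucket. If the flag is set, it records $\langle a(x),y\rangle$ and marks itself resolved. This takes $2H+O(1)$ layers.

Fix an unresolved $x$. By (3) with $h=\lfloor\eta s/2\rfloor$, its bucket contains at least $(1-\eta)s$ other unresolved points with probability at most $(1-\eta/2)^h$. Otherwise, the vectors $a(\cdot)$ of these points and of $x$ are independent and uniform. They are linearly dependent modulo some prime factor of $T$ with probability at most $T2^{2-\eta s}$. If they are independent modulo every such prime, the equations are solvable.

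Thus $x$ remains unresolved with probability at most $K^{-c}$, where $c=c(T,\eta)>0$. Some choice of hashes leaves at most this fraction unresolved.

**All stages.** Run one stage with $H=\lfloor(1-\eta)L/2\rfloor$. The quantity (4) is then at least $(1-O(\eta))B/\log T\ge n$.

Next run $R=\lceil(\alpha+4)/c\rceil$ stages with $H=\lceil\eta L/(10R)\rceil$. For these, (4) is at least a fixed positive multiple of $B$, so it exceeds $nK^{-c}$ for large $K$. Fewer than one point remains at the end.

A last layer erases everything except the label. The total depth is at most $(1-4\eta/5)L+O(R)\le L-1$. ∎

### A.3 Proof of Proposition 4

Let $E\subseteq\{0,1\}^p$ be nonempty. For one value of $t\in[p+1]$, the mean $\mu=|E|2^{-t}$ lies in $(1/4,1/2]$. Given this $t$, pairwise independence shows that $V_{qz}$ contains exactly one point of $E$ with probability at least $\mu-\mu^2\ge1/8$. Therefore
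$$\Pr(|E\cap V_{qz}|=1)\ge\frac1{8(p+1)}.\tag{5}$$

Fix two strings $F,F'\in\mathcal F^Q$ that differ in $j$ positions, and put $D_q=F_q-F'_q$. Let $g,g'$ be the corresponding functions (1). Fourier inversion and averaging over the $\sigma_{qz}$ give
$$T^{|P|}\Pr(g=g'\text{ on }P)=\sum_{\xi\in\mathbb Z_T^P}\prod_{q,z}\Pr\Big(\sum_{w\in V_{qz}}\xi(z,w)D_q(w\oplus R_{qz})\equiv0\pmod T\Big),$$
where $\xi$ is extended by zero outside $P$.

Suppose that $D_q\ne0$ and that $\xi(z,\cdot)$ has $s_z$ nonzero entries. With probability $s_z2^{-p}$, the shift takes one of these entries to a fixed point where $D_q\ne0$. The set of $w$ with a nonzero term is then nonempty, since $D_q$ takes values in $\{0,\pm1\}$. If $V_{qz}$ contains exactly one such $w$, the sum is nonzero. By (5), this factor is at most $1-\gamma s_z\le e^{-\gamma s_z}$. Summing over $\xi$ yields
$$T^{|P|}\Pr(g=g'\text{ on }P)\le(1+Te^{-\gamma j})^{|P|}.$$

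Now draw $F,F'$ independently and uniformly. They differ in fewer than $\eta Q$ positions with probability at most $2^Q|\mathcal F|^{-(1-\eta)Q}$. Let $c$ be the probability that $g=g'$ on $P$, conditional on all $R_{qz},V_{qz},\sigma_{qz}$. We have shown that $\mathbb E[T^{|P|}c]-1$ is at most (2).

For these fixed choices, the map $F\mapsto(g-r)|_P$ takes at least $1/c$ values. Since $r$ is uniform, the prescribed labels are missed with conditional probability at most
$$1-\frac1{T^{|P|}c}\le T^{|P|}c-1.$$
Taking expectations completes the proof. ∎

### A.4 Proof of Proposition 5

Put $\kappa=\lceil\log K\rceil$. Take $\eta\le1/4$ and $\delta\le1/100$, both small relative to $\varepsilon$. Since $\log n\le K$, the width tends to infinity with $n$, and the claimed depth is at least $n/K^3$. Any cost of $O(n/K^4)$ layers is therefore negligible.

**Two kinds of layer.** A *move* overwrites some coordinates by constants on a subcube $\mathcal C$ and fixes all states outside it. Let $\Delta(x)$ be the number of defining literals of $\mathcal C$ that $x$ violates, which is an affine function. The units
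$$\mathbf 1[Kx_v-\Delta(x)\ge0],\qquad\mathbf 1[\Delta(x)-K(1-x_v)\ge1]$$
write $1$ and $0$, respectively, on $\mathcal C$ and copy $x_v$ elsewhere. A move is thus one layer. In particular, one layer sends any vertex to any other and fixes the rest.

A *read* performs
$$x_v\leftarrow x_v\vee\big(\mathbf 1[x\in\mathcal C_v]\,\mathbf 1[\ell_v(x)\ge0]\big)$$
simultaneously for any set of coordinates $v$, with subcubes $\mathcal C_v$ and affine functions $\ell_v$. It is one layer, with preactivations $M(2Kx_v-\Delta_v(x))+\ell_v(x)$ for large $M$.

Given a scratch bit equal to zero, three moves flip $x_v$ on a subcube that involves neither of these two bits. First set both bits to $1$ where $x_v=0$. Then set $x_v=0$ where the scratch bit is $0$. Finally clear the scratch bit. Conditional exclusive-ors and swaps therefore cost $O(1)$ moves.

**Step 1: making room.** Some prefix of length $4\kappa$ is shared by at most $n/K^4$ points. Call its two one-bit extensions the *workspace* and the *store*. Among these points, merge those with equal labels one at a time. At most $T$ states with this prefix remain occupied. Choose $T$ unoccupied states in the store as *homes* for the labels, and send the survivors home.

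Partition the other points by their first $11\kappa+1$ bits. For parts with fewer than $n2^{-16\kappa}$ points, send each point home individually. This costs $O(n/K^5)$ moves in total.

Process the remaining parts one at a time. A move replaces the prefix of a part by the workspace prefix followed by $7\kappa$ zeros. All further operations on the part are restricted to the workspace, so they disturb no other point. We show that a part of size $n'\ge n2^{-16\kappa}$ can be sent home in
$$(1+O(\eta+\delta)+o(1))\frac{n'\log T}{K^2\log n}\tag{6}$$
layers. Summing over the parts then proves the proposition.

**Step 2: forming batches.** Reserve $\kappa$ of the zero coordinates for scratch bits and an accumulator with values in $\mathbb Z_T$. On the other $K_1=K-5\kappa-1$ free coordinates, apply a uniformly random invertible affine map over $\mathbb F_2$. By Gaussian elimination, this takes $O(K^2)$ moves. Any two points are sent to a uniform pair of distinct states.

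Call the first $u=\lceil\log n'\rceil+5\kappa\le K_1$ of these coordinates the *key*. Write it as $(\beta,z,a,y)$, with fields of lengths
$$14\kappa,\qquad10\kappa,\qquad\kappa,\qquad m=\lceil\log n'\rceil-20\kappa.$$
The field $\beta$ names one of $b=2^{14\kappa}$ batches.

The expected number of points that share a key is at most $n'/K^5$. Each batch size has mean $n'/b$ and variance at most $n'/b$, and $b^2=o(n')$. By the inequalities of Markov and Chebyshev, we can fix the map so that at most $3n'/K^5$ points share keys and every batch has at most $\nu=(1+\eta)n'/b$ points.

Send the points that share keys home individually. Then clear the $e=K_1-u$ coordinates following the key.

**Step 3: choosing the code.** Read $a$ as an integer in $\{0,\dots,2^\kappa-1\}$. The cleared coordinates can hold the indicators $\mathbf 1[a=i]$ for $i\in[e]$. These coordinates and $y$ form the $K'=m+e=K-O(\kappa)$ *data coordinates*. Let $\mathcal F$ consist of the functions of $w=(a,y)$ that are threshold functions of the data coordinates.

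For each threshold function of $y$, fix representing weights $\omega$ whose $2^m$ subset sums are distinct. Use that function when $a\notin[e]$, which includes $a=0$. For each $a\in[e]$, choose a separate threshold for $\omega^\top y$ in any of $2^m$ ways. The resulting members of $\mathcal F$ are distinct. Zuev's theorem and the classical upper bound give
$$(1-o(1))\,mK'\le\log|\mathcal F|\le K^2,\qquad m\ge\log n-36\kappa.\tag{7}$$

Apply Proposition 4 to each batch with
$$p=m+\kappa,\qquad Z=2^{10\kappa},\qquad Q=\Big\lceil\frac{(1+4\eta)\,n'\log T}{b\log|\mathcal F|}\Big\rceil.$$
Here $Q\ge n'/(bK^2)\ge\sqrt n$. Since $(1-\eta)-\frac{1+\eta}{1+4\eta}\ge\eta/2$, the first term of (2) is at most $2^{-Q}$ for large $n$. Also $2^p\le2n'2^{-19\kappa}$ and $p+1\le K$, so
$$\gamma Q\ge\frac{2^{5\kappa}}{16K^3}\ge\frac{K^2}{16}.$$
As $\nu\le2^K$, the whole of (2) is $o(1/b)$.

By a union bound, one choice of $r,R_{qz},V_{qz},\sigma_{qz}$ works for all batches. Each batch $\beta$ then has functions $F^\beta_1,\dots,F^\beta_Q\in\mathcal F$ for which (1) gives its labels.

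**Step 4: evaluating the code.** Write $r(z,w)$ into the accumulator, using one move per pair $(z,w)$. This takes at most $2n'/K^9$ moves.

Assign to each batch a data coordinate $v(\beta)$, determined as evenly as possible by the first $2\kappa$ bits of $\beta$. Each coordinate serves at most $(1+1/K)b/K'$ batches. For $q=1,\dots,Q$, perform the following round.

1. For each $z$, replace $w$ by $w\oplus R_{qz}$. Write the indicators of the new value of $a$.
2. Swap coordinate $v(\beta)$ with a scratch bit that is zero, called the *result bit*.
3. Perform at most $(1+1/K)b/K'$ reads, in which each coordinate $v$ serves its batches one at a time. When it serves $\beta$, take $\mathcal C_v$ to be that batch's subcube of the workspace and evaluate $F_q^\beta$. The displaced data bit is taken from the result bit.
4. Swap back, clear the indicators, and undo the shift. The result bit now holds $F_q^\beta(w\oplus R_{qz})$.
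5. For each $z$, test the equations of $V_{qz}$ one at a time with a scratch bit, and clear the result bit if any fails. Then, where the result bit is $1$, add $\sigma_{qz}$ to the accumulator and clear the result bit in the same move. This addition takes one move per accumulator value.

All operations other than the reads cost $O(ZK^2)=O(b/K^2)$ moves per round. The $Q$ rounds therefore use
$$(1+o(1))\frac{Qb}{K'}=(1+4\eta+o(1))\frac{n'\log T}{K'\log|\mathcal F|}$$
layers. The accumulator now contains the label, and $T$ moves send the part home and empty the workspace. Together with (7), this proves (6). ∎

### A.5 Proof of Theorem 1

**(a)** Use the first layer to give the points distinct codes. It suffices to sort them in $L-1$ layers, since unused layers can copy their input. Take $\delta\le\varepsilon/4$ from Proposition 5 applied with $\varepsilon/4$.

If $n\le L/2$, merge points with equal labels one move at a time. If $K>L^{\delta/2}$, apply Proposition 3 with $\alpha=2/\delta$.

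In the remaining case, for large $L$, we have $K\le n^\delta$ and $\log(LK)\le(1+\varepsilon/4)\log n$. Proposition 5 then uses at most $(1+\varepsilon/4)^2(1-\varepsilon)L\le L-1$ layers.

**(b)** This is the counting argument of [6, 7]. A unit with at most $x-1$ inputs has at most $(en/x)^x$ behaviors on $n\ge x$ points. Apply this layer by layer, with $x=\max(d,K)+1$ in the first layer and $x=K+1$ afterwards. For any fixed $\eta>0$ and large $C$, the number $\Pi$ of realizable assignments satisfies
$$\log\Pi\le(1+\eta)LK^2\log(en/K).$$
The function $\log(en/K)/n$ decreases for $n\ge K$. Evaluating it at $n=(1+\varepsilon)B/\log T$, and writing $U=LK$, gives
$$\frac{\log\Pi}{n\log T}\le\frac{1+\eta}{1+\varepsilon}\cdot\frac{\log(2eU\log U)}{\log U}\le1-\frac\varepsilon3$$
for small $\eta$ and large $C$. ∎

### A.6 Proof of Corollary 6

Take $K$ hyperplanes in general position, and choose one point in each of $\min\{\Phi,\lfloor(1-\varepsilon)B\rfloor\}$ cells. Theorem 1(a) shows that these points are shattered. Theorem 1(b) gives $v\le(1+\varepsilon)B$.

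It remains to show that $v\le(1+o(1))\Phi$. A fixed first layer produces at most $\Phi$ codes, so $2^v\le(ev)^{K(d+1)}2^\Phi$. Moreover, $K(d+1)\log\Phi=o(\Phi)$. For $d=2$ this follows from $\Phi\sim K^2/2$, and for $3\le d\le K$ it follows from $\Phi\ge\binom K3$. If $v\ge\Phi$, we conclude that $v\le\Phi+o(v)$. ∎

### A.7 Proof of Corollary 7

The cube $\{0,1\}^d$ satisfies Assumption 1 when $K\ge d$. Put $L_*=2^d/(K^2(d-\log K))$. The hypotheses give $L_*\to\infty$ and $\log(L_*K)\sim d-\log K$. For each fixed $c>0$, depth $\lfloor cL_*\rfloor$ therefore has $B\sim c\,2^d$. Theorem 1 shows that all functions are realizable when $c>1$, and only a vanishing fraction when $c<1$.

If $K<d$, there are at most $2^{d^2(d-1)}$ first layers on the cube. Each allows at most $2^{2^{d-1}}$ functions, at all depths together. For $d\ge12$ we have $d^2(d-1)<2^{d-1}$, so the product is less than $2^{2^d}$. ∎
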